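# A LATTICE APPROACH TO THE EXACT DETERMINATION OF A BASIC-CYCLE ORDERING POLICY FOR JOINTLY REPLENISHED ITEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper treats the joint replenishment problem in which each of $n$ items is ordered at an integer multiple of a real basic interval, and the joint set-up cost is paid in every basic interval. The method of Tanaka, Thach and Suzuki reaches any positive error bound in finitely many iterations, and a fully polynomial approximation scheme was obtained later. We remove the error. For positive rational data of length $L$, an optimal policy is found with high probability in time $2^{n+o(n)}\mathrm{poly}(L)$, and deterministically in time $4^{n+o(n)}\mathrm{poly}(L)$. The problem is thus polynomially solvable for every fixed number of items. We also reduce the Euclidean closest vector problem of rank $m$ to the problem with $m+2$ items. Neither base can therefore be lowered without improving the corresponding best bound known to us for that problem.

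## 1. Introduction

In this paper we study the exact computation of economic ordering frequencies for items which share a set-up. One chooses a basic interval $t>0$ and positive integers $k_1,\dots,k_n$. A joint set-up takes place every $t$ units of time, and item $i$ is replenished at every $k_i$-th set-up. This is known as the basic-cycle, or general integer, model.

Goyal [8] solved the model by enumerating the candidate policies between two bounds on $t$. Viswanathan [25] and Porras and Dekker [18] refined the enumeration. Its length is governed by the magnitudes of the data, which can be exponential in the number of digits. Tanaka, Thach and Suzuki [23] turned to nonconvex minimization in $t$. Their Theorem 3.1 states that a successive underestimation method yields an $\varepsilon$-optimal solution after finitely many iterations if $\varepsilon>0$. Wildeman, Frenk and Dekker [26] applied Lipschitz optimization, and Schulz and Telha [20] modified that method into a fully polynomial approximation scheme. The running time of the scheme grows as a power of $1/\varepsilon$, while the two best policies may differ in cost by an exponentially small amount. We have not found an exact method with a proved polynomial bound, even for two items.

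Neighboring models behave differently. When the intervals must be integers, two items already make the problem as hard as factoring [21]. For the models in which empty set-ups are free, see Cohen-Hillel and Yedidsion [6] and Segev [22]. Our results do not concern these variants.

Our purpose is to extend the theorem of [23] to $\varepsilon=0$ with an explicit running time. For positive rational data of length $L$ we obtain the following.

(a) An optimal policy can be found in randomized time $2^{n+o(n)}\mathrm{poly}(L)$, and in deterministic time $4^{n+o(n)}\mathrm{poly}(L)$ (Theorem 4.1).

(b) The closest vector problem (CVP) of rank $m$ reduces in polynomial time to the problem with $m+2$ items (Theorem 5.1).

The bounds in (a) equal the best randomized [2] and deterministic [16] bounds known to us for unrestricted Euclidean CVP. The recent faster algorithms [10], [12] concern shortest vectors, or targets promised to lie near the lattice.

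We eliminate $t$ instead of $k$, after which the level sets of the cost are convex. With this observation, general methods for finding an integer point in a convex set become applicable. They have the factor $(\log 2n)^{O(n)}$ of Reis and Rothvoss [19], or the recent factor $2^{O(n)}$ of Luo [14], whose theorem does not specify the base. To reach the bases 2 and 4, we show that every affine section of a level set can be replaced locally by an ellipsoid, with very small relative error. We then branch on lattice subspaces in the manner of Lenstra [13] and Kannan [11]. The grouping of nearly closest vectors modulo 2, the choice of the subspace, and the use of Gaussian samples are adapted from Aggarwal, Dadush and Stephens-Davidowitz [2].

Five sections follow. Section 2 reduces the model to a convex feasibility problem. Section 3 constructs the ellipsoids, and Section 4 gives the algorithm. Section 5 is devoted to the reduction from CVP, and Section 6 to conclusions.

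## 2. Problem formulation and its reduction to a convex feasibility problem

We adopt the model of [8], [23].

**Assumptions:**

(1) demands are constant and must be met on time over an infinite horizon,

(2) replenishment is instantaneous,

(3) the joint cost is paid in every basic interval, whose length may be any positive real number, and

(4) all data are positive rational numbers, of total binary length $L$.

**Notations:**

$S$ : joint set-up cost,

$S_i$ : set-up cost of item $i$,

$H_i$ : half the product of the demand rate and the unit holding cost of item $i$.

Put $A(k):=S+\sum_i S_i/k_i$ and $B(k):=\sum_i H_ik_i$. The problem is

$$\text{minimize } C(t,k):=A(k)/t+B(k)t\quad\text{s.t. } t>0,\ k\in\mathbb Z^n,\ k_i\ge1. \tag{2.1}$$

Multiplying all data by a common denominator, we assume that $S,S_i,H_i$ are integers. For fixed $k$, the best interval is $t=\sqrt{A(k)/B(k)}$ and the cost is $2\sqrt{P(k)}$, where $P(k):=A(k)B(k)$. To solve (2.1) exactly means to output a positive integer vector minimizing $P$, together with the rational number $t^2$.

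Let $P^*$ be the minimum of $P$, and put

$$U:=P(1,\dots,1),\qquad \gamma:=U^{-2n}/4,\qquad \sigma:=\gamma/U .$$

Every positive integer vector satisfies $1\le A(k)\le U$ and $k_i\le B(k)\le P(k)$. Hence $P(k)\le U$ implies $k_i\le U$, and the minimum is attained. Since $P(k)\prod_ik_i$ is an integer, distinct values of $P$ not exceeding $U$ differ by at least $4\gamma$.

For rational $v\in(0,U]$ consider the problem:

$(D_v)$ Find a positive integer vector $k$ with $P(k)\le v$. Failure may be reported only if $P^*>v-\gamma$.

**Proposition 2.1** Problem (2.1) reduces to $O(n\log U)$ problems $(D_v)$, each with $v$ of polynomial length.

**Proof:** Maintain $v_L<P^*\le P(\hat k)\le v_U$, starting from $v_L=0$, $v_U=U$ and $\hat k=(1,\dots,1)$. While $v_U-v_L\ge4\gamma$, solve $(D_v)$ at the midpoint $v$. On success, update $\hat k$ and set $v_U\leftarrow v$. On failure, set $v_L\leftarrow v-\gamma$. Each step multiplies the gap by at most $3/4$. At the end $P(\hat k)-P^*<4\gamma$, so $\hat k$ is optimal. □

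Fix $v$, and define on the positive orthant of $\mathbb R^n$

$$G(k):=B(k)-v/A(k)=(P(k)-v)/A(k).$$

This is the usual transformation of fractional programming. The concavity of $1/A$ is a form of the classical concavity of the harmonic mean, but we need the exact remainder. For positive vectors $p,y$ put

$$R_p(z;y):=\frac{v}{A(p)^2}\min_{\xi\in\mathbb R}\Big\{S\xi^2+\sum_i\frac{S_i}{y_i}\Big(\xi-\frac{z_i}{p_i}\Big)^2\Big\},\qquad Q_p(z):=R_p(z;p).$$

Then $Q_p$ is a positive semidefinite quadratic form, which is rational if $p$ is rational.

**Proposition 2.2** For positive vectors $p,k$ and $z=k-p$, one has

$$G(k)=G(p)+\nabla G(p)\cdot z+R_p(z;k). \tag{2.2}$$

In particular, $G$ is convex. If $|p_i/k_i-1|\le\rho<1$ for all $i$, then $|R_p(z;k)-Q_p(z)|\le\rho\,Q_p(z)$.

**Proof:** Let $w:=\sum_iS_iz_i/(k_ip_i)=A(p)-A(k)$. The minimum defining $R_p(z;k)$ equals

$$\sum_i\frac{S_iz_i^2}{k_ip_i^2}-\frac{w^2}{A(k)}
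=\sum_i\frac{S_iz_i}{p_i^2}-w-\frac{w^2}{A(k)}
=\sum_i\frac{S_iz_i}{p_i^2}+A(p)^2\Big(\frac1{A(p)}-\frac1{A(k)}\Big).$$

Since $\partial G/\partial p_i=H_i-vS_i/(A(p)p_i)^2$, this gives (2.2). The remainder is nonnegative, so $G$ is convex. The last assertion follows by comparing the weights $S_i/k_i$ and $S_i/p_i$ inside the minimum. □

Thus $G$ is nearly quadratic wherever the coordinates vary by small percentages. The next proposition says that few such regions have to be examined. Its proof is in the Appendix. For a positive vector $c$, write $\|z\|_c^2:=\sum_i(z_i/c_i)^2$.

**Proposition 2.3** Let $0<\delta\le1/100$ be rational. One can list $O(n^2\delta^{-2}\log U)$ *centers* $c\in\{1,\dots,U\}^n$ such that $\|k^*-c\|_c\le\delta^2$ for some center $c$ and some optimal vector $k^*$. The time is polynomial in $L$, $1/\delta$ and the length of $\delta$.

**Definition 2.1** Given $v$, $\delta$ and a center $c$, a *candidate* is a real vector $k$ with $\|k-c\|_c\le\delta^2$ and $G(k)\le-\sigma$.

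If $P^*\le v-\gamma$, then $G(k^*)\le-\gamma/A(k^*)\le-\sigma$. In that case some center has an integer candidate.

## 3. Local Ellipsoid Method

Fix $v,\delta,c$, write $\|\cdot\|$ for $\|\cdot\|_c$, and put $\eta:=15\delta$. Let $V$ be a rational affine subspace of positive dimension, with direction space $V_0$. We seek an ellipsoid in $V$ which lies in $\{G\le0\}$ and which, after a slight enlargement, contains all candidates in $V$.

The set $V\cap\{G\le 0\}$ may extend far beyond the region where $G$ is nearly quadratic. We therefore add a penalty proportional to the local depth of $G$. It confines the level set to that region, but is negligible at the candidates.

**Routine R1:**

1. Let $a$ be the point of $V$ nearest to $c$ in $\|\cdot\|$. If $\|a-c\|>\delta^2$, report "none". Otherwise put $W:=\{k\in V:\|k-a\|\le\delta\}$.
2. Find a rational $w\in W$ with $G(w)\le\min_WG+\sigma/2$, and put $\Delta:=-G(w)$. If $\Delta<\sigma/2$, report "none".
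3. Put $\lambda:=8\Delta/\delta^2$ and $g(k):=G(k)+\lambda\|k-a\|^2$. Find a rational $p\in W$ with $g(p)\le\min_Wg+\delta^2\Delta/100$, and put $\mu:=-g(p)$. If $\mu<\Delta/100$, report "none".
4. Return $p$ and the positive definite form $N(z):=(Q_p(z)+\lambda\|z\|^2)/\mu$ on $V_0$. □

Steps 2 and 3 minimize explicit convex functions over a rational ellipsoid, which stays away from the coordinate hyperplanes. The functions and their gradients are rational, with exponentially bounded values near $W$. The ellipsoid method [9, Chapter 4] therefore carries out R1 in time polynomial in $L$ and the lengths of $v$, $\delta$ and $V$.

**Proposition 3.1** If R1 reports "none", then $V$ contains no candidate. Otherwise:

(i) every $k\in V$ with $N(k-p)\le1-\eta$ is positive and satisfies $P(k)\le v$;

(ii) every candidate $k\in V$ satisfies $N(k-p)\le1+\eta$;

(iii) $0<p_i\le2U$, and $|z_i|\le U\sqrt{N(z)}$ for all $z\in V_0$.

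**Proof:** Suppose that $k\in V$ is a candidate. Since $a$ is an orthogonal projection, both $\|a-c\|$ and $\|k-a\|$ are at most $\delta^2$. Hence $k\in W$ and $\Delta\ge\sigma/2$. For $k':=(15k+w)/16$, convexity gives

$$g(k')\le-\frac{\Delta}{16}+8\Delta\Big(\delta+\frac1{16}\Big)^2\le-\frac{\Delta}{50}.$$

Thus $\mu\ge\Delta/100$, and R1 does not report "none".

Now suppose that R1 reaches step 4. On $W$ we have $G\ge-\Delta-\sigma/2\ge-2\Delta$. It follows that $\mu\le2\Delta$ and $\lambda\|p-a\|^2=-\mu-G(p)\le2\Delta$. Consequently

$$\|p-a\|\le\delta/2,\qquad N(z)\ge4\|z\|^2/\delta^2. \tag{3.1}$$

In particular, $N(z)\le1$ implies $p+z\in W$. Every $k\in W$ satisfies $|k_i/c_i-1|\le1.01\delta$. Together with (3.1), this proves (iii). It also gives $|p_i/k_i-1|\le3\delta$ on $W$.

Put $\varphi(z):=\nabla g(p)\cdot z/\mu$. By Proposition 2.2,

$$\big|\,g(p+z)/\mu+1-\varphi(z)-N(z)\,\big|\le3\delta N(z)\qquad\text{if } p+z\in W. \tag{3.2}$$

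If $N(z)=\delta^2$, then $p\pm z\in W$, and step 3 gives $g(p\pm z)\ge g(p)-\delta^2\mu$. By (3.2), $|\varphi(z)|\le(2+3\delta)\delta^2\le3\delta^2$. Homogeneity yields

$$|\varphi(z)|\le3\delta\sqrt{N(z)}\qquad\forall z\in V_0. \tag{3.3}$$

If $N(z)\le1-\eta$, then $p+z\in W$. By (3.2) and (3.3), $g(p+z)/\mu\le-\eta+6\delta<0$. Since $G\le g$, we obtain (i).

Finally, a candidate $k\in V$ satisfies $g(k)\le\lambda\delta^4=8\Delta\delta^2\le8\delta\mu$. Writing $N$ for $N(k-p)$, we get

$$(1-3\delta)N-3\delta\sqrt N\le1+8\delta .$$

As $\sqrt N\le(1+N)/2$, this implies $N\le(1+9.5\delta)/(1-4.5\delta)\le1+15\delta$, which is (ii). □

## 4. Lattice Branching Method

A closest vector computation decides whether the smaller ellipsoid of Proposition 3.1 contains an integer point. If it does not, the integer candidates lie in a thin shell. We will cover the integer points of that shell by few subspaces.

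We first state the known results to be used. Time bounds for lattice algorithms include a polynomial in the encoding length, and their exponents depend only on the rank. A rational positive definite form is a sum of polynomially many squares of rational linear forms, so it may serve as the squared Euclidean norm $|\cdot|^2$. Write $\rho_s(X):=\sum_{y\in X}e^{-\pi|y|^2/s^2}$.

**(F1)** In rank $m$, a shortest nonzero vector and a closest vector can be found with bounded error in randomized time $2^{m+o(m)}$ [1], [2].

**(F2)** Both can be found deterministically in time $4^{m+o(m)}$, as can the symmetric set of at most $2^{m+1}$ Voronoi-relevant vectors [16]. If a lattice point is not closest to a target, adding some relevant vector brings it strictly closer.

**(F3)** With $m$ shortest vector computations and polynomial overhead, one obtains a Korkine–Zolotarev basis $b_1,\dots,b_m$ [11]. Each Gram–Schmidt vector $b_i^*$ is a shortest nonzero vector in the projection of the lattice orthogonal to $b_1,\dots,b_{i-1}$. Moreover, $|b_i|^2\le\sum_{l\le i}|b_l^*|^2$.

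**(F4)** For a point in the span of $b_1,\dots,b_j$, an integer combination of these vectors within squared distance $\frac14\sum_{i\le j}|b_i^*|^2$ can be found in polynomial time [3].

**(F5)** For a lattice $\Gamma$ of rank $r$, one has $\rho_s(\Gamma)\le2\,\#\{y\in\Gamma:|y|\le s\sqrt r\}$ [4, Lemma 1.5].

**(F6)** (Gaussian sampling theorem of [2].) Let $f(r)\ge r^{\omega(1)}$ be efficiently computable. Suppose we are given a lattice $\Gamma$ of rank $r$, a point $x$ in its span, and $s>\mathrm{dist}(x,\Gamma)/f(r)$. In time $2^{r+O(\log r\log f(r))}$ one can produce at least

$$\rho_s(\Gamma-x)\Big/\max_{K\in\Gamma/2\Gamma}\rho_s(K-x)$$

lattice points. Their joint distribution is within statistical distance $2^{-\Omega(r^2)}$ of that of independent samples with probabilities proportional to $e^{-\pi|y-x|^2/s^2}$.

Let $\nu:=\max\{n,n_0\}$, where $n_0$ is a sufficiently large absolute constant. Set

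$$\ell:=\lceil\log_2\nu\rceil,\qquad J:=\ell^3,\qquad \theta_j:=(2\nu^2)^{-j-1}\ \ (0\le j\le J),\qquad \delta:=\theta_J^2/100 .$$

Then $1/\delta=2^{O(\ell^4)}$, so there are $2^{o(n)}\mathrm{poly}(L)$ centers.

In the next two propositions, $\Lambda$ is a lattice of rank $m$ with $1\le m\le\nu$, and $x$ is a point of its span with

$$1-\eta<\mathrm{dist}(x,\Lambda)^2\le1+\eta. \tag{4.1}$$

**Routine R2:** Compute a Korkine–Zolotarev basis of $\Lambda$. Let $m_j$ be the largest index, possibly $0$, such that $|b_i^*|<\theta_j$ for all $i\le m_j$. Choose $j\in\{1,\dots,J\}$ with

$$m_{j-1}-m_j\le(m-m_j)/\ell^2. \tag{4.2}$$

Let $\Lambda'$ be generated by $b_1,\dots,b_{m_j}$, and let $\pi$ be the projection orthogonal to $\Lambda'$. Put $\Gamma:=\pi(\Lambda)$ and $\bar x:=\pi(x)$. List the set

$$Y:=\{y\in\Gamma:|y-\bar x|^2\le1+\eta\}.\qquad\square$$

We write $\theta:=\theta_j$, $r:=m-m_j$, $s:=\nu\theta$, $M:=2^{3r/\ell}$ and $\bar d:=\mathrm{dist}(\bar x,\Gamma)$.

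**Proposition 4.1** An index satisfying (4.2) exists, and $r\ge1$. Furthermore:

(i) $\Gamma$ has at most $M$ vectors of length at most $\nu^2\theta$;

(ii) $|y-\bar x|^2\le\bar d^2+s^2$ for all $y\in Y$;

(iii) $|Y|\le2^rM$.

**Proof:** If $m_0=m$, then (F4) gives $\mathrm{dist}(x,\Lambda)^2\le\nu\theta_0^2/4$, contrary to (4.1). Hence $r_j:=m-m_j$ is positive and nondecreasing in $j$. If (4.2) failed for every $j$, we would have $r_{j-1}<(1-\ell^{-2})r_j$ throughout. This gives $1\le r_0<e^{-\ell}\nu<1$, a contradiction.

By (F3), nonzero vectors of $\Gamma$ have length at least $\theta$. Also by (F3), those shorter than $\theta_{j-1}=2\nu^2\theta$ lie in the span of $\pi(b_i)$, $m_j<i\le m_{j-1}$. This span has dimension at most $r/\ell^2$. Packing balls of radius $\theta/2$ in it bounds the number in (i) by $(1+2\nu^2)^{r/\ell^2}\le M$.

Lift a closest vector of $\Gamma$ to $\Lambda$ and apply (F4) to $\Lambda'$. This gives $1-\eta<\bar d^2+\nu\theta^2/4$. Since $2\eta\le\theta^2$, we obtain $1+\eta\le\bar d^2+s^2$, which proves (ii).

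For $y\equiv y'\pmod{2\Gamma}$, the vector $u:=(y-y')/2$ belongs to $\Gamma$, and

$$|y-\bar x|^2+|y'-\bar x|^2=2|y-u-\bar x|^2+2|u|^2. \tag{4.3}$$

If $y,y'\in Y$, then (ii) and $|y-u-\bar x|\ge\bar d$ give $|u|\le s$. By (i), each of the $2^r$ classes contains at most $M$ points of $Y$. □

**Proposition 4.2** The set $Y$ can be listed deterministically in time $4^r2^{o(\nu)}$. It can be listed with failure probability at most $2^{-\kappa}$ in randomized time $2^r2^{o(\nu)}\kappa$, for any integer $\kappa\ge1$.

**Proof:** Note that $M=2^{o(\nu)}$, and that $Y$ is nonempty by (4.1).

For the deterministic bound we use graph search as in [7]. Join two points of $Y$ if their difference is Voronoi-relevant. This graph is connected. Indeed, enlarge the radius slightly and then move $\bar x$ slightly, so that the ball still has exactly the lattice points $Y$ and its center has a unique closest vector. By (F2), every point of $Y$ descends to that vector within $Y$. A search starting from a vector closest to $\bar x$ therefore lists $Y$ after examining at most $2^{r+1}|Y|\le2\cdot4^rM$ neighbors.

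For the randomized bound, let $r^+:=\max\{r,\lceil\sqrt\nu\rceil\}$. Let $\Gamma^+$ be the orthogonal sum of $\Gamma$ and $\mathbb Z^{r^+-r}$, and pad $\bar x$ with zeros. Since $s\sqrt{r^+}\le\nu^2\theta<1$, (F5) and Proposition 4.1(i) give $\rho_s(\Gamma^+)\le2M$.

Put $w(y):=\exp(-\pi(|y-\bar x|^2-\bar d^2)/s^2)\le1$, and extend $w$ additively to sets. Let $w_{\max}$ be the largest weight of a class of $\Gamma^+/2\Gamma^+$. We bound it by a parallelogram argument of the kind used in [2]. For $y,y'$ in one class $K$, identity (4.3) gives

$$w(y)w(y')=w(y-u)^2e^{-2\pi|u|^2/s^2}\le w(y-u)\,e^{-\pi|u|^2/s^2}.$$

Summing over $y\in K$ and $u\in\Gamma^+$, we obtain $w(K)^2\le w_{\max}\,\rho_s(\Gamma^+)$. Hence $w_{\max}\le2M$.

We have $s>\bar d\,\theta_J$ and $1/\theta_J=2^{O(\log^4r^+)}$. Thus (F6) applies to $\Gamma^+$ with $f(r^+)=2^{O(\log^4r^+)}$, and takes time $2^r2^{o(\nu)}$. It yields at least $w(\Gamma^+)/(2M)$ samples. By Proposition 4.1(ii), an ideal sample equals a given $y\in Y$ with probability at least $e^{-\pi}/w(\Gamma^+)$. One run therefore finds $y$ with probability at least

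$$1-\exp\big(-e^{-\pi}/(2M)\big)-2^{-\Omega(\nu)}\ \ge\ \frac1{100M},$$

provided that $n_0$ is large enough. Make $O(M(\nu+\kappa))$ runs and retain the points belonging to $Y$. Proposition 4.1(iii) and a union bound complete the proof. □

The following algorithm solves $(D_v)$.

**Algorithm 4.1**

*Initialization:* For each center $c$ of Proposition 2.3, call Search$(0,\mathbb Z^n)$. If all these calls return, report failure.

*Search$(o,\Lambda)$*, where $o\in\mathbb Z^n$ and $\Lambda\subset\mathbb Z^n$:

a. If $\Lambda=\{0\}$, test whether $o$ is positive and $P(o)\le v$. If so, stop the algorithm with output $o$. Otherwise return.

b. Apply R1 to $V=o+\mathrm{span}\,\Lambda$. If it reports "none", return. Otherwise use $N$ as the squared norm, and put $x:=p-o$.

c. Find $y\in\Lambda$ closest to $x$. If $N(y-x)\le1-\eta$, stop the algorithm with output $o+y$. If $N(y-x)>1+\eta$, return.

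d. Apply R2. For each $\bar y\in Y$, use (F4) to choose $y'\in\Lambda$ with $\pi(y')=\bar y$ and $N(y'-x)\le1+\eta+\nu\theta^2/4$. Call Search$(o+y',\Lambda')$. After all these calls, return. □

**Theorem 4.1** For positive rational data, problem (2.1) can be solved exactly

(i) by a randomized algorithm in time $2^{n+o(n)}\mathrm{poly}(L)$, with probability at least $1-2^{-L}$;

(ii) by a deterministic algorithm in time $4^{n+o(n)}\mathrm{poly}(L)$.

The degrees of the polynomials do not depend on $n$.

**Proof:** By Proposition 2.1, it suffices to analyze Algorithm 4.1. Assume first that all lattice computations give correct answers.

*Correctness.* Every output is a positive integer vector with $P(k)\le v$, by step a and Proposition 3.1(i). Suppose that $P^*\le v-\gamma$. Some center then has an integer candidate $k^*$. Consider a call with this center and with $k^*\in o+\Lambda$. In rank zero, it outputs $k^*$. In positive rank, Proposition 3.1 shows that it does not return in step b or c. Unless it produces an output, it reaches step d, where (4.1) holds and $\pi(k^*-o)\in Y$. One of its subcalls then has smaller rank and contains $k^*$. By induction, the algorithm produces an output.

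*Lengths of numbers.* By (F3), the basis vectors of $\Lambda'$ satisfy $N(b_i)\le\nu\theta^2<1$. The new offset satisfies $N(o+y'-p)\le4$. By Proposition 3.1(iii), all these integer vectors have entries of absolute value at most $4U$. Thus the input of every call has polynomial length, independently of the depth of the recursion.

*Time.* Put $\beta=2$ in case (i) and $\beta=4$ in case (ii). By (F1)–(F4) and Propositions 4.1 and 4.2, a call of rank $m$ takes time at most $\beta^m\tau$ apart from its subcalls, where $\tau=2^{o(\nu)}\mathrm{poly}(L)$. Its total time $T(m)$ satisfies $T(0)\le\tau$ and

$$T(m)\le\beta^m\tau+\max_{1\le r\le m}2^{r(1+3/\ell)}\,T(m-r).$$

Induction gives $T(m)\le(m+1)\beta^m2^{3m/\ell}\tau$. Multiplying $T(n)$ by the number of centers and the number of bisection steps gives the stated bounds.

*Errors.* In case (i), the whole computation uses $2^{O(n)}\mathrm{poly}(L)$ randomized subroutine calls. Polynomially many repetitions of each make the probability of any error at most $2^{-L}$. The computation is cut off at the stated time bound if an error makes it run longer. □

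**Corollary 4.1** Problem (2.1) is solvable exactly in deterministic polynomial time whenever $n=O(\log L)$, and in particular for every fixed $n$. □

## 5. Reduction from the closest vector problem

An instance of CVP consists of a nonsingular integer $m\times m$ matrix $E$ and a target $y\in\mathbb Z^m$. One seeks $z\in\mathbb Z^m$ minimizing $|Ez-y|$. A basis with more rows than columns is brought to this form, with the same rank, by rounding a triangular factor of its Gram matrix to polynomially many digits and clearing denominators. Passing to the Hermite normal form, we assume that $E$ is upper triangular.

The first step is to approximate the lattice by one generated by $\mathbb Z^m$ and a single further vector. This idea is due to Paz and Schnorr [17]; dimension-preserving reductions of this kind appear in Martin [15] and VanLandingham [24]. We include the version we need.

Let $Z$ have ones on the first subdiagonal and zeros elsewhere. Put

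$$\rho:=1+\sum_i|y_i|,\qquad T:=200\rho^2|\det E|\sum_{i,j}|E_{ij}|,\qquad K:=TE^{-1}+Z,\qquad\omega:=\frac1{16T^2}.$$

The matrix $K$ is integral. Since $EK/T=I+EZ/T$, it is nonsingular, and $g(z):=TK^{-1}z$ satisfies

$$|Ez-g(z)|\le|g(z)|/(200\rho^2). \tag{5.1}$$

For $j<m$, column $j$ of $K$ is $e_{j+1}$ plus an integer combination of $e_1,\dots,e_j$. Hence $\mathbb Z^m=K\mathbb Z^m+\mathbb Ze_1$. Let $\alpha\in[1,2)^m$ be congruent to $K^{-1}e_1$ modulo $\mathbb Z^m$. Then $K^{-1}\mathbb Z^m=\mathbb Z^m+\mathbb Z\alpha$, and $q\alpha$ is integral for $q:=|\det K|$.

Write $\langle\cdot\rangle$ for the distance to the nearest integer, and define

$$\Phi(u):=\sum_{i=1}^m\langle\alpha_iu-y_i/T\rangle^2,\qquad\Phi^*:=\min_{u\in\mathbb Z}\Phi(u).$$

The function $\Phi$ has period $q$ and Lipschitz constant at most $2m$. Also $T^2\Phi^*=\min_z|g(z)-y|^2$.

**Proposition 5.1** From an integer $u_0$ with $\Phi(u_0)\le\Phi^*+4\omega$, a closest vector can be computed in polynomial time.

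**Proof:** Find the point of $T(\alpha u_0+\mathbb Z^m)$ nearest to $y$, and write it as $g(z)$ with $z\in\mathbb Z^m$. Then $|g(z)-y|^2\le T^2\Phi^*+1/4\le|y|^2+1/4$, so $|g(z)|\le2\rho$. An optimal $z^\circ$ satisfies $|Ez^\circ|\le2|y|$, so $|g(z^\circ)|\le4\rho$ by (5.1).

Whenever $|g(z')|\le4\rho$, inequality (5.1) shows that $|Ez'-y|^2$ and $|g(z')-y|^2$ differ by at most $1/4$. Therefore $|Ez-y|^2\le|Ez^\circ-y|^2+3/4$. Both squared distances are integers, so $z$ is optimal. □

**Theorem 5.1** From an instance of CVP of rank $m$, one can construct in polynomial time an instance of (2.1) with $m+2$ items. Any optimal policy for it yields a closest vector in polynomial time.

**Proof:** Put $\kappa:=\omega/q^2$, $w_0:=m^2/\omega$ and $u_1:=12mTq$, so that $\kappa u_1^2=9m^2$. Choose a positive multiple $X$ of $q$, of polynomial length, such that $\zeta:=(u_1+2)/X$ satisfies

$$\zeta(w_0+18m^2+6m)\le\omega.$$

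In particular $\zeta\le1/10$. Set $S:=4m/X$, $S_i:=a_i\tau_i$ and $H_i:=a_i/\tau_i$, with the following parameters.

| item | $\tau_i$ | $a_i$ |
|---|---|---|
| $i=1,\dots,m$ | $\alpha_i-y_i/(TX)$ | $\tau_i^2X^2$ |
| $m+1$ | $1$ | $w_0X^2$ |
| $m+2$ | $1/X$ | $\kappa X^2$ |

With $x=1/t$, the least cost for given $t$, minus the constant $2\sum_ia_i$, is

$$\Psi(x)=Sx+\sum_{i=1}^{m+2}a_i\min_{k_i\in\mathbb Z,\ k_i\ge1}\frac{(k_i-\tau_ix)^2}{k_i\tau_ix}.$$

Write $x=X+u$. For $x\le\sqrt2X$, the last item has $k_{m+2}=1$ and contributes $\kappa u^2X/x$. We claim that

$$\big|\Psi(X+u)-4m-\kappa u^2-w_0\langle u\rangle^2-\Phi(u)\big|\le\omega\qquad\text{for }|u|\le u_1. \tag{5.2}$$

Replacing $Sx$ by $4m$ causes an error of at most $4m\zeta$. Replacing the last contribution by $\kappa u^2$ causes an error of at most $18m^2\zeta$.

Each other item has $\tau_i\in[1/2,3]$ and $a_i=w\tau_i^2X^2$, where $w=1$ or $w=w_0$. Its best multiplier is within $1$ of $\tau_ix$. Its contribution thus lies between the two numbers

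$$w\langle\tau_ix\rangle^2\,\frac{X^2}{x(x\pm1/\tau_i)} .$$

Both fractions lie in $[1-3\zeta,1+3\zeta]$, so the contribution is within $w\zeta$ of $w\langle\tau_ix\rangle^2$. For item $m+1$ we have $\langle x\rangle=\langle u\rangle$. For $i\le m$, the number $\alpha_iX$ is an integer, so

$$\tau_ix\equiv\alpha_iu-y_i/T-y_iu/(TX)\pmod 1 .$$

Dropping the last term changes $\langle\tau_ix\rangle^2$ by at most $\zeta$. The errors sum to at most $\zeta(w_0+18m^2+6m)$, which proves (5.2).

Take an integer $u\in[0,q)$ with $\Phi(u)=\Phi^*\le m/4$. By (5.2),

$$\min\Psi\le4m+\Phi^*+2\omega<5m. \tag{5.3}$$

If $x\ge\sqrt2X$, then $Sx>5m$. If $x<\sqrt2X$ and $|u|>u_1$, the last item contributes more than $9m^2/\sqrt2>5m$. Every minimizer $X+u$ therefore has $|u|\le u_1$.

Let $u_0$ be an integer nearest to this $u$. By (5.2), (5.3) and the Lipschitz bound,

$$\Phi^*+3\omega\ \ge\ w_0\langle u\rangle^2+\Phi(u)\ \ge\ \Phi(u_0)+w_0\langle u\rangle^2-2m\langle u\rangle\ \ge\ \Phi(u_0)-\omega .$$

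The integer $u_0$ is computable from the rational number $x^2=B(k)/A(k)$ of an optimal policy. Proposition 5.1 finishes the proof. □

**Corollary 5.1** For any constant $\beta>1$, an exact algorithm for (2.1) with time $\beta^{n+o(n)}\mathrm{poly}(L)$ gives an algorithm of the same kind, randomized or deterministic, for CVP of rank $m$ with exponential factor $\beta^{m+o(m)}$. Under the Exponential Time Hypothesis, (2.1) has no deterministic exact algorithm with time $2^{o(n)}\mathrm{poly}(L)$.

**Proof:** Apply Theorem 5.1. The hypothesis excludes time $2^{o(m)}$ for Euclidean CVP of rank $m$ [5]. □

## 6. Conclusions

We have shown that the basic-cycle problem with positive rational data can be solved without any error bound, in time polynomial in the number of digits and singly exponential in the number of items. The randomized and deterministic bases are 2 and 4. Any smaller base would carry over to the closest vector problem. We have not proved that these bases are optimal.

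The results are worst-case bounds. The algorithms use exponential memory and have not been tested numerically. For many items and a moderate tolerance, the approximation scheme of [20] has the better bound.

## Appendix

**Determination of the centers (proof of Proposition 2.3):** Put $x:=1/t^2$. Raising the multiplier of item $i$ from $j$ to $j+1$ changes its cost by $H_it-S_i/(j(j+1)t)$, which is increasing in $j$. A best multiplier is therefore

$$k_i(x):=\min\{j\in\mathbb Z,\ j\ge1:\ x\le j(j+1)H_i/S_i\}.$$

If $t^*$ is an optimal interval and $x^*=1/(t^*)^2$, then $k^*:=k(x^*)$ is optimal, and $k_i^*\le U$.

Let $\kappa:=\delta^2/n$. Define $j_1:=1$ and $j_{a+1}:=\lfloor(1+\kappa)j_a\rfloor+1$. Let $\mathcal J$ consist of the terms not exceeding $U$, so that $|\mathcal J|=O(\kappa^{-1}\log U)$. Let $c_i(x)$ be the largest member of $\mathcal J$ not exceeding $k_i(x)$.

For $j\in\mathcal J$ with $j>1$, we have $c_i(x)\ge j$ exactly when $x>j(j-1)H_i/S_i$. Thus the vector $c(x)$ changes only at these rational thresholds, of which there are at most $n|\mathcal J|$. Sort them and list all values of $c(x)$.

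For $c=c(x^*)$, the construction gives $c_i\le k_i^*\le(1+\kappa)c_i$. Hence $\|k^*-c\|_c\le\sqrt n\,\kappa\le\delta^2$. □
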